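# Optimal Polynomial-Time Bounds for the Privacy-Utility Trade-off with Non-zero Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent observes private data $X$ and useful data $Y$ and releases $U$, maximizing $I(Y;U)$ subject to $I(X;U)\le\epsilon$. The lower bounds of Zamani, Oechtering and Skoglund on the optimal utility $h_\epsilon$ can be arbitrarily far from it. We determine, for every leakage level, how closely $h_\epsilon$ can be bounded efficiently. The value $B_\epsilon$ of a convex program satisfies $B_\epsilon-\theta(\epsilon)\le h_\epsilon\le B_\epsilon$ for every source, where $\theta(\epsilon)$ is given by a variational problem for a marked Poisson process. This gap is sharp, and unless P = NP no polynomial-time bounds have a smaller one. In nats, $\theta(\epsilon)=1-\sqrt{2\epsilon}+O(\epsilon^{2/3})$ for small leakage and $\theta(\epsilon)\sim(\ln\epsilon)/\epsilon$ for large leakage. For $\epsilon>0$, a randomized polynomial-time algorithm designs a mechanism that attains the lower bound to any fixed accuracy.

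## I. Introduction

Throughout, the random variable (RV) $X$ is private data, $Y$ is useful data correlated with it, and $U$ is what an agent releases to a user. The agent wants $I(Y;U)$ to be large while keeping the leakage $I(X;U)$ at most $\epsilon$. The best utility is called $g_\epsilon$ when the agent sees only $Y$, and $h_\epsilon$ when it sees both $X$ and $Y$. Our subject is $h_\epsilon$.

Most is known under perfect privacy, $\epsilon=0$. In [2], $g_0$ is obtained from a linear program. In [3], $h_0$ is bounded using the Functional Representation Lemma. The Strong Functional Representation Lemma (SFRL) of [4], sharpened in [5], [6], determines $h_0$ up to a term logarithmic in $I(X;Y)$. In [7], and more generally in [6], [8], the equivalent channel simulation problem is solved to within one nat. In [9], deciding whether $h_0=H(Y|X)$ is shown to be NP-complete, and in [10] the privacy funnel is shown to be NP-hard.

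Our starting point is [1], where three lower bounds on $h_\epsilon$ are derived for positive leakage. They are developed further in [11], [12]. To our knowledge, none of these bounds has been shown to lie within a source-independent distance of $h_\epsilon$.

Here we find the smallest such distance that efficient bounds can achieve. Theorem 1 gives upper and lower bounds that differ by a function $\theta(\epsilon)\le1$. Theorem 2 bounds $\theta$ explicitly and finds its asymptotics at both ends. Theorem 3 constructs the mechanism. Theorem 4 shows that $\theta(\epsilon)$ is the exact approximation threshold at every leakage level.

Several ideas come from earlier work. Poisson sampling of candidate outputs is from [4], and our upper bound extends the functional information bound of [4], [7], [8]. The reduction adapts the partition systems of [13] and the permuted 3-colorings of [14], a device also used in [9]. A one-nat threshold for minimum entropy set cover is proved in [15]. Turning the worst-case gap of a relaxation into hardness follows the pattern of [16], although we do not need the Unique Games Conjecture.

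## II. System Model and Problem Formulation

The alphabet $\mathcal X$ is finite, $\mathcal Y$ is finite or countable, and all letters have positive probability. We assume $H(Y)<\infty$, since otherwise $h_\epsilon=\infty$. Information is measured in nats. The design problem is
$$h_\epsilon=\sup_{P_{U|XY}:\ I(X;U)\le\epsilon}I(Y;U),$$
and $g_\epsilon\le h_\epsilon$ is the same supremum under the Markov chain $X-Y-U$. Quantizing $U$ does not increase the leakage and approximates the utility, so we take $U$ finite-valued. In statements about running time, the input is a finite rational matrix $P_{XY}$, while $\epsilon$ and the accuracy $\delta$ are fixed rational numbers.

For $\epsilon<I(X;Y)$, it is shown in [1, Theorem 2 and Lemma 7] that
$$\max\{L_1^\epsilon,L_2^\epsilon,L_3^\epsilon\}\le h_\epsilon\le H(Y|X)+\epsilon,\tag{1}$$
where
$$\begin{aligned}
L_1^\epsilon&=H(Y)-H(X)+\epsilon,\\
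L_2^\epsilon&=H(Y|X)+\epsilon-\tfrac{\epsilon H(X|Y)}{H(X)}-\big(1-\tfrac{\epsilon}{H(X)}\big)\big[\ln\big(1+\tfrac{I(X;Y)}{\ln2}\big)+4\ln2\big],\\
L_3^\epsilon&=\tfrac{\epsilon H(Y)}{I(X;Y)}+\big(1-\tfrac{\epsilon}{I(X;Y)}\big)g_0 .
\end{aligned}$$

Our bounds use two quantities. The first depends on the source.

**Definition 1.** Let $R\in(0,1]$ be a discrete RV jointly distributed with $(X,Y)$. Let $Q(y,r|x)\ge0$ satisfy $\sum_{y,r}Q(y,r|x)\le1$. The pair $(R,Q)$ is *admissible* if
$$r\,Q(y,r|x)\le P(y,r)\quad\text{for all }x,y,r,\tag{2}$$
$$\mathbb E\ln\frac{P(Y,R|X)}{Q(Y,R|X)}\le\epsilon.\tag{3}$$
Let $F_\epsilon$ be the infimum of $\mathbb E\ln(1/R)$ over admissible pairs, and let $B_\epsilon=H(Y)-F_\epsilon$.

The second depends only on $\epsilon$. For a measure $\omega$ on $(0,\infty)$ put $|\omega|=\int\rho\,\omega(d\rho)$, and call $\omega$ a *clock* if $|\omega|\le1$. Let $\nu$ be a finitely supported law of a pair $(T,V)$ with $V\ge0$. Draw $T$ and, independently, a Poisson process $\{\rho_i\}$ with intensity $\omega$. Give its points i.i.d. marks $V_i\sim\nu(\cdot|T)$. For $0<s<1$ define
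$$M_s(\nu,\omega)=\mathbb E\sup_iV_i\rho_i^s,\qquad N_s(\nu)=\sup_{|\omega|\le1}M_s(\nu,\omega),$$
where an empty supremum is zero.

**Definition 2.** A *test* is a triple $(s,\mu,\nu)$ in which $0<s<1$ and $\mu,\nu$ are finitely supported laws of $(T,V)$. They must have the same $T$-marginal, $D(\mu\|\nu)\le\epsilon$, and $V>0$ under $\mu$. Define
$$\operatorname{val}(s,\mu,\nu)=\frac{\mathbb E_\mu\ln V-\ln N_s(\nu)-\epsilon}{s},\qquad\theta(\epsilon)=\sup_{\text{tests}}\operatorname{val}(s,\mu,\nu).$$

**Remark 1.** Rescaling the points shows that
$$M_s(\nu,\omega)\le|\omega|^sN_s(\nu)\tag{4}$$
for every $\omega$. Let $\tau_1<\tau_2<\cdots$ be a unit-rate Poisson process. By the mapping theorem, the points of a clock can be written as the positive values of $f(\tau_i)$, where $f\ge0$ is nonincreasing and $\int_0^\infty f\le1$. Every such $f$ defines a clock.

## III. Main Results

### A. Upper and lower bounds

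We begin by showing that $B_\epsilon$ refines the upper bound in (1).

**Lemma 1.** *We have $h_\epsilon\le B_\epsilon$ and $F_\epsilon\ge\max\{0,I(X;Y)-\epsilon\}$.*

*Proof.* Given $U$ with $I(X;U)\le\epsilon$, let $R=P_{Y|U}(Y|U)$ and
$$Q(y,r|x)=\sum_{u:\,P(y|u)=r}P(u)P(y|x,u),$$
where $P(y|x,u)=0$ if $P(x,u)=0$. Then
$$rQ(y,r|x)\le\sum_{u:\,P(y|u)=r}rP(u)=P(y,r).$$
The sum defining $Q$ becomes $P(y,r|x)$ when $P(u)$ is replaced by $P(u|x)$. By the log-sum inequality, the left side of (3) is therefore at most $I(X;U)$. Since $\mathbb E\ln(1/R)=H(Y|U)$, the first claim follows.

For any admissible pair, substituting (2) into (3) gives $\epsilon\ge I(X;Y,R)-\mathbb E\ln(1/R)$. Together with $R\le1$, this proves the second claim. ∎

**Lemma 2.** *Let $\mathcal Y$ be finite. Then $F_\epsilon$ is unchanged if $R$ is restricted to finitely many values. An admissible pair with $\mathbb E\ln(1/R)\le F_\epsilon+\delta$ can be computed in polynomial time.*

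*Proof.* For $\eta\le1/2$, let $r_i=(1+\eta)^{-i}$, $0\le i\le d$, where $d$ is the first index with $r_d\le\eta/|\mathcal Y|$. Consider the finite program in which $R$ takes these values or a symbol $*$. The symbol costs $\ln(1/r_d)$ and is exempt from (2).

Given an admissible pair, round $R$ down to the grid and send values below $r_d$ to $*$. Summing $P$ and $Q$ over merged values preserves (2) and (3), and the cost rises by at most $\eta$.

Conversely, given a solution of the finite program, replace $(y,*)$ by $(y,r)$ with $r=P(y,*)$, or delete it if this probability is zero. Then (2) holds because $Q\le1$. The cost rises by
$$\sum_yP(y,*)\ln\frac{r_d}{P(y,*)}\le|\mathcal Y|r_d\le\eta.$$
This proves the first claim.

In the variables $P(y,r|x)$ and $Q(y,r|x)$, everything in the finite program is linear except the convex constraint (3). For $\epsilon=0$, that constraint says $Q=P$, and we have a linear program.

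Let $\epsilon>0$. Replacing $Q$ by $(1-\eta)Q+\eta P_{YR}$ preserves (2) and adds at most $2\eta$ to the left side of (3). It also ensures $P(y,r|x)\le t_{\max}Q(y,r|x)$, where $t_{\max}=1/(\eta\min_xP_X(x))$. Impose this as a further constraint.

The left side of (3) is $\sum P_X\,Q\,\varphi(P/Q)$ with $\varphi(t)=t\ln t$. Replace $\varphi$ on $[0,t_{\max}]$ by a rational, convex, piecewise linear majorant with error at most $\eta(1+t)$. The nodes $0,\eta,\eta(1+\eta),\eta(1+\eta)^2,\dots$ suffice. We obtain a linear program whose solutions satisfy (3) and whose value is at most that of the finite program at level $\epsilon-4\eta$.

The value of the finite program is convex in the level and lies in $[0,\ln(1/r_d)]$. The change of level therefore costs at most $4\eta\ln(1/r_d)/\epsilon$. An inverse-polynomial $\eta$ makes the total error at most $\delta$. ∎

For the lower bound we use a dual description of the problem. Let $\mathcal Y$ be finite. Let $\mathcal C$ be either the set of all distributions on $\mathcal Y$ or a nonempty finite set of strictly positive ones. Minimizing over mechanisms and over assignments $u\mapsto c_u\in\mathcal C$, put
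$$G_\epsilon(\mathcal C)=\min_{I(X;U)\le\epsilon}\mathbb E[-\ln c_U(Y)],\qquad J_\lambda(\mathcal C)=\min\big\{\mathbb E[-\ln c_U(Y)]+\lambda I(X;U)\big\}.$$
A *weight* is a function $w(x,y)$ that is positive on the support of $P_{XY}$ and zero elsewhere. Define
$$K_s(w,\mathcal C)=\max_{c\in\mathcal C}\ \mathbb E\max_yw(X,y)c(y)^s.$$
We omit $\mathcal C$ when it is the set of all distributions. In that case $G_\epsilon=H(Y)-h_\epsilon$.

**Lemma 3.** *We have*
$$G_\epsilon(\mathcal C)=\sup_{\lambda>0}\{J_\lambda(\mathcal C)-\lambda\epsilon\},\qquad J_\lambda(\mathcal C)=\lambda\sup_w\{\mathbb E\ln w(X,Y)-\ln K_{1/\lambda}(w,\mathcal C)\}.$$

*Proof.* For a distribution $S$ on the support of $P_{XY}$, let $a(S)=\min_{c\in\mathcal C}\mathbb E_S[-\ln c(Y)]$ and $d(S)=D(S_X\|P_X)$. Both are continuous. Mechanisms correspond to decompositions $P_{XY}=\sum_uP(u)S_u$, and their cost and leakage are the averages of $a$ and $d$. The set of attainable pairs is thus convex and compact, which gives the first identity.

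Likewise, $J_\lambda(\mathcal C)$ is the lower convex envelope of $a+\lambda d$ at $P_{XY}$. Hence it equals
$$\sup_\phi\Big\{\mathbb E\phi(X,Y)-\max_S\big[\mathbb E_S\phi-a(S)-\lambda d(S)\big]\Big\}.$$
Write $\phi=\lambda\ln w$. Maximize first over $S_{Y|X}$, then over $S_X$ by the Gibbs variational principle, and then over $c$. The inner maximum becomes $\lambda\ln K_{1/\lambda}(w,\mathcal C)$. ∎

Now fix an admissible pair with finite-valued $R$, a weight $w$, and $s\in(0,1)$. Set $T=X$ and $V=w(X,Y)R^s$, and let $\mu_w$ be the law of $(T,V)$. Let $\nu_w$ be its law when $(Y,R)$ is drawn from $Q(\cdot|X)$, with $V=0$ on the missing mass. By (3) and data processing, $(s,\mu_w,\nu_w)$ is a test, and
$$\frac{\mathbb E\ln w-\ln N_s(\nu_w)-\epsilon}{s}=\mathbb E\ln\frac1R+\operatorname{val}(s,\mu_w,\nu_w).\tag{5}$$

Given $\omega$, draw a Poisson process of triples $(y,r,\rho)$ with intensity $r^{-1}P(y,r)\,\omega(d\rho)$, independently of $X$. Let $c(y)$ be the sum of $r\rho$ over the triples with first coordinate $y$. We call $c$ the *cloud* of $\omega$ and write $|c|=\sum_yc(y)$.

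**Lemma 4.** *The cloud satisfies $\mathbb E|c|=|\omega|$ and $\mathbb E\max_yw(X,y)c(y)^s\ge M_s(\nu_w,\omega)$. Consequently $K_s(w)\ge N_s(\nu_w)$.*

*Proof.* The first identity is Campbell's formula. Given $X=x$, keep each triple with probability $rQ(y,r|x)/P(y,r)$, which is at most one by (2). The kept triples have intensity $Q(y,r|x)\,\omega(d\rho)$, and each satisfies $w(x,y)c(y)^s\ge w(x,y)r^s\rho^s$. This proves the inequality. Its left side is at most $K_s(w)\,\mathbb E|c|^s$ by homogeneity, and $\mathbb E|c|^s\le1$ for a clock. ∎

**Theorem 1.** *For every source and every $\epsilon\ge0$,*
$$B_\epsilon-\theta(\epsilon)\le h_\epsilon\le B_\epsilon.\tag{6}$$

*Proof.* The upper bound is Lemma 1. For the lower bound, first let $\mathcal Y$ be finite, and fix an admissible pair with finite-valued $R$. For $\lambda=1/s>1$, Lemmas 3 and 4 and (5) give
$$J_\lambda-\lambda\epsilon\le\mathbb E\ln\frac1R+\sup_w\operatorname{val}(s,\mu_w,\nu_w)\le\mathbb E\ln\frac1R+\theta(\epsilon).\tag{7}$$
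For $\lambda\le1$, the choice $U=Y$ and Lemma 1 give $J_\lambda-\lambda\epsilon\le\lambda(I(X;Y)-\epsilon)\le F_\epsilon$. Theorem 2 below, whose proof is independent of this one, shows $\theta(\epsilon)>0$. Lemmas 2 and 3 now give $G_\epsilon\le F_\epsilon+\theta(\epsilon)$.

For countable $\mathcal Y$, obtain $Y_j$ by merging all letters after the $j$th. Merging preserves admissibility, and a mechanism for $Y_j$ is also one for $Y$, with $I(Y;U)\ge I(Y_j;U)$. Hence $h_\epsilon\ge H(Y_j)-F_\epsilon-\theta(\epsilon)$, and $H(Y_j)\to H(Y)$. ∎

The bounds (1) remain better for some sources, for instance when $H(X|Y)=0$. The next example shows that the gain from (6) is unbounded.

**Example 1.** Let $X=(A,X')$ and $Y=(A,Y')$. Here $(X',Y')$ consists of $j$ independent doubly symmetric binary pairs with crossover probability $1/4$, and $A$ is independent and uniform on $N$ letters. By [1, Theorem 4 and Example 3], $h_\epsilon\ge h_0\ge(j/2)\ln2$. Since $P_{X|Y}$ is invertible, $g_0=0$ [2]. As $N\to\infty$ we have $L_1^\epsilon=\epsilon$, $L_3^\epsilon\to\epsilon$ and $L_2^\epsilon\to-\infty$, whatever constants are used in the SFRL. The lower bound in (6) is at least $(j/2)\ln2-\theta(\epsilon)$.

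### B. The size of the gap

**Theorem 2.** *We have $\theta(0)=1$. For $\epsilon>0$, define $m\in(0,1)$ and $a,b>0$ by*
$$m-1-\ln m=a-\ln(1+a)=\frac{b^2}{1+b}=\epsilon.$$
*Then $\theta(\epsilon)<1$ and*
$$m\le\theta(\epsilon)\le\min\Big\{m+2\epsilon^{2/3}+2\epsilon,\ \ \ln\frac{1+a}{1+b}+\frac1{1+b}\Big\}.\tag{8}$$
*Furthermore,*
$$\theta(\epsilon)=1-\sqrt{2\epsilon}+O(\epsilon^{2/3})\quad(\epsilon\to0),\qquad\theta(\epsilon)=\frac{\ln\epsilon+O(\ln\ln\epsilon)}{\epsilon}\quad(\epsilon\to\infty).$$

*Proof.* Write $1/s=1+\beta$. For $\kappa>0$ let $q=(1+\beta)/(1+\kappa)$ and $\|V\|_q=(\mathbb EV^q)^{1/q}$. Suppose that one clock satisfies
$$\mathbb E\sup_iV_i\rho_i^s\ge C\|V\|_q\tag{9}$$
for every finitely supported law of the marks. Apply this conditionally on $T$. Jensen's inequality and the Gibbs variational principle give
$$\ln N_s(\nu)\ge\ln C+\tfrac1q\,\mathbb E\ln\mathbb E_\nu[V^q|T]\ge\ln C+\mathbb E_\mu\ln V-\epsilon/q.$$
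Therefore
$$\operatorname{val}(s,\mu,\nu)\le-(1+\beta)\ln C+(\kappa-\beta)\epsilon.\tag{10}$$
We use two clocks. The first was suggested by the maximal inequality in Pisier's factorization theorem [17].

*First clock.* Let $\kappa\le\beta$, so that $1\le q<1/s$. Put $A=(1-qs)/(1-s)$ and
$$\chi(dz)=A\big[\delta_1(dz)+(q-1)z^{-q-1}dz\big]\ \text{ on }(0,1],\qquad f(t)=\frac{e^{-t/(1-s)}}{1-s}.$$
Direct integration gives
$$\int z^{1/s}d\chi=1,\qquad\int(vz-1)_+\,d\chi=\frac Aq(v^q-1)_+\quad(v\ge0).$$
Take a Poisson process of pairs $(t,z)$ with intensity $dt\,\chi(dz)$. The points $\rho=z^{1/s}f(t)$ define a clock.

Let $q>1$ and $V\not\equiv0$. Since $\chi$ is infinite, there is $z_0>0$ such that the points with $Vz>z_0$, together with a random fraction of those with $Vz=z_0$, arrive at rate one in $t$. The first of them arrives at a standard exponential time $\tau$, independent of its value $Vz$. The mean of that value is
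$$\begin{aligned}z_0+\mathbb E\!\int(Vz-z_0)_+\,d\chi&\ge\Big(1-\frac1q\Big)\frac{(q-A)z_0}{q-1}+\frac1qAz_0^{1-q}\,\mathbb EV^q\\&\ge\frac{(1-qs)^{1/q}}{1-s}\|V\|_q .\end{aligned}$$
The last step uses the weighted AM–GM inequality and $(q-A)/(q-1)=1/(1-s)$. For $q=1$ the same bound holds by taking the first point.

Since $\mathbb Ef(\tau)^s=(1-s)^{1-s}$, inequality (9) holds with $C=(1-s)^{-s}(1-qs)^{1/q}$. Then (10) reads
$$\operatorname{val}(s,\mu,\nu)\le\Phi(\kappa)-\Psi(\beta)\qquad(\kappa\le\beta),\tag{11}$$
where
$$\Phi(\kappa)=(1+\kappa)\ln(1+1/\kappa)+\kappa\epsilon,\qquad\Psi(\beta)=\ln(1+1/\beta)+\beta\epsilon.$$
The function $\Phi(\beta)-\Psi(\beta)=\beta\ln(1+1/\beta)$ is increasing and below one. In particular, $\theta(0)\le1$.

Let $\epsilon>0$ and fix $\kappa$. Tests with $\beta<\kappa$ have value at most $\Phi(\beta)-\Psi(\beta)\le\Phi(\kappa)-\Psi(\kappa)$, and (11) covers the others. Thus $\theta(\epsilon)\le\min\Phi-\min\Psi$. The minima are attained at $\kappa=1/a$ and $\beta=1/b$, and equal $1+\ln(1+a)$ and $\ln(1+b)+b/(1+b)$. This gives the second upper bound in (8). The choice $\kappa=1/b$ gives
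$$\theta(\epsilon)\le\frac{\ln(1+b)}b<1.\tag{12}$$

*Second clock.* For any $\kappa>0$ let $f(t)=m^{-1}(1+t/(m\kappa))^{-1-\kappa}$, which has integral one. The number of indices with $V_if(\tau_i)^s>z$ is Poisson with mean
$$m\kappa\,\mathbb E\big(m^{-qs}z^{-q}V^q-1\big)_+.$$
By Jensen's inequality, this mean does not increase when $V$ is replaced by the constant $\|V\|_q$. Hence (9) holds with $C=\mathbb Ef(\tau_1)^s$.

The divergence of the law of $m\tau_1$ from that of $\tau_1$ is $m-1-\ln m=\epsilon$. So $\ln C\ge s\,\mathbb E\ln f(m\tau_1)-\epsilon$. Using (10) and $\ln(1+x)\le x-x^2/2+x^3/3$, we get
$$\begin{aligned}\operatorname{val}(s,\mu,\nu)&\le\ln m+(1+\kappa)\big[\epsilon+\mathbb E\ln(1+\tau_1/\kappa)\big]\\&\le m+\kappa\epsilon+\kappa^{-2}+2\kappa^{-3}.\end{aligned}$$
Taking $\kappa=\epsilon^{-1/3}$ gives the first upper bound in (8).

*Lower bounds.* We use marks that are nonzero with a random probability, in the spirit of the random-subset example in [6, Theorem 10]. Let $T\in(0,1]$ be finite-valued with $\mathbb E\ln(1/T)=\epsilon$. Under $\mu$ let $V=1/T$. Under $\nu$ let $V=1/T$ with probability $T$, and $V=0$ otherwise. Then $D(\mu\|\nu)=\mathbb E_\mu\ln V=\epsilon$.

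Let $\phi(t)=\mathbb Ee^{-tT}$. For a clock $f$, the supremum is attained at the first nonzero mark, so $M_s=\int_0^\infty\phi f^s\,dt$. Hölder's inequality gives
$$\theta(\epsilon)\ge-\beta\ln\int_0^\infty\phi(t)^{1+1/\beta}dt\qquad(\beta>0).\tag{13}$$
For constant $T=e^{-\epsilon}$, the right side is $\beta\ln(1+1/\beta)-\beta\epsilon$. It equals $m$ at $\beta=m/(1-m)$, and for $\epsilon=0$ it tends to one as $\beta\to\infty$. This proves (8) and $\theta(0)=1$. The expansion at zero follows from $m=1-\sqrt{2\epsilon}+O(\epsilon)$.

For large $\epsilon$, put $c=1/\ln\epsilon$ and $n=\lceil\epsilon\rceil$. Let $Z\in\{0,\dots,n\}$ satisfy $\mathbb P(Z\ge i)=(1-c)^i$, and let $T=e^{-\Delta Z}$ with $\Delta=\epsilon/\mathbb EZ$. Then $\Delta\le c\epsilon/(1-c)^2$. Choose $\xi=1+1/\beta=\epsilon/(1-c)^4$, and split the integral in (13) as follows.

- For $t\le n$, we have $\phi(t)\le1-c(1-e^{-t})\le e^{-c\min\{t,1\}/2}$. This range contributes at most $2/(c\xi)+ne^{-c\xi/2}$.
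- For $ne^{\Delta(i-1)}\le t\le ne^{\Delta i}$ with $1\le i\le n$, we have $\phi(t)\le(1-c)^i+e^{-n}\le(1-c)^i(1+c^2)\le e^{-ic(1-c)}$. Since $\xi c(1-c)-\Delta\ge c^2\epsilon$, each such range contributes at most $ne^{-c^2\epsilon}$.
- For $t\ge ne^{\Delta n}$, we have $\phi(t)\le\exp(-te^{-\Delta n})$. This range contributes at most $e^{n(\Delta-\xi)}/\xi\le1/\xi$.

The integral is thus at most $4/(c\xi)$ for large $\epsilon$, and
$$\theta(\epsilon)\ge\frac{\ln(c\xi/4)}{\xi-1}\ge\frac{\ln\epsilon-\ln\ln\epsilon-O(1)}{\epsilon}.$$
Since $b=\epsilon+O(1)$, the bound (12) completes the proof. ∎

For example, (8) gives $0.61<\theta(0.1)<0.84$ and $0.15<\theta(1)<0.57$.

### C. Mechanism design

In the next theorem we attain the lower bound by sampling polynomially many clouds.

**Theorem 3.** *Fix $\epsilon,\delta>0$. A randomized polynomial-time algorithm outputs, with probability at least $2/3$, a kernel $P_{U|XY}$ with $I(X;U)\le\epsilon$ and $I(Y;U)\ge B_\epsilon-\theta(\epsilon)-\delta$.*

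*Proof.* Let $n=|\mathcal Y|\ge2$, and fix a small $\eta<1/3$ with $1/\eta$ an integer. By Lemma 2, compute an admissible pair with $F:=\mathbb E\ln(1/R)\le F_\epsilon+\eta$. By (11) with $\kappa=1$, there is an integer $\Lambda=\Lambda(\epsilon)\ge2$ such that all tests with $1/s\ge\Lambda$ have value at most $-1$. We first construct a set $\mathcal C$ of polynomial size such that
$$K_s(w,\mathcal C)\ge e^{-\eta/\Lambda}N_s(\nu_w)\quad\text{for all }w\text{ and all }1/s\in\{1+\eta,1+2\eta,\dots,\Lambda\}.\tag{14}$$

*A small family of intensities.* Let $\zeta$ be a small constant with $1/\zeta$ an integer, and let $\omega$ be any clock. Its points above $\rho_{\max}$ contribute at most $\rho_{\max}^{s-1}\mathbb E_\nu V$ to $M_s$. The first clock above with $q=1$ shows $N_s(\nu)\ge\mathbb E_\nu V/2$. So for a large constant $\rho_{\max}$, deleting these points loses at most $\zeta N_s(\nu)$.

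From now on add $\zeta/n$ to every coordinate of every cloud. Points below $\zeta/n$ are then not needed in the proof of Lemma 4, and we delete them. Move each remaining point up to a power of $1+\zeta$, which leaves $d=O(\ln n)$ positions. Round each $\rho\,\omega(\{\rho\})$ up to a multiple of $\zeta/d$.

The resulting $\omega'$ has $|\omega'|\le1+2\zeta$, so it belongs to an explicit family of size $2^{O(d)}=n^{O(1)}$. The cloud of each member satisfies $\mathbb E|c|\le1+3\zeta$ and $\mathbb E|c|^2=O(1)$. The cloud of $\omega'$ also satisfies
$$\mathbb E\max_yw(X,y)c(y)^s\ge M_s(\nu_w,\omega)-\zeta N_s(\nu_w).$$

*Sampling.* For each member of the family draw $N$ independent clouds. The Poisson means are polynomially bounded, so this takes polynomial time up to a negligible sampling error.

For $w'\in[0,1]^{\mathcal Y}$ with largest entry one, the RV $Z=\max_yw'(y)c(y)^s$ satisfies $Z\ge\zeta/n$ and $\mathbb EZ^2=O(1)$. By the Chernoff bound with $e^{-x}\le1-x+x^2/2$, its sample mean falls below $(1-\zeta)\mathbb EZ$ with probability at most
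$$\exp\Big(-\frac{N\zeta^2(\mathbb EZ)^2}{2\,\mathbb EZ^2}\Big)=e^{-\Omega(N/n^2)}.$$
Rounding $w'$ down to multiples of $\zeta^2/n$ leaves $e^{O(n\ln n)}$ vectors and lowers $\mathbb EZ$ by at most $2\zeta\,\mathbb EZ$. Take a union bound, and apply Chebyshev's inequality to $|c|$. For a polynomial $N$, with probability at least $3/4$, all sample means of $Z$ are at least $(1-3\zeta)\mathbb EZ$ and all sample means of $|c|$ are at most $1+4\zeta$.

Let $\mathcal C$ consist of the normalized clouds $c/|c|$. Applying these estimates to each row $w(x,\cdot)$ and taking the supremum over $\omega$ gives
$$(1+4\zeta)K_s(w,\mathcal C)\ge(1-3\zeta)(1-\zeta)N_s(\nu_w).$$
For small $\zeta$ this is (14). For each $y$, also add to $\mathcal C$ the distribution $(1-\eta)\mathbf 1\{\cdot=y\}+\eta/n$.

*Optimization.* Let $p(\lambda)=J_\lambda(\mathcal C)-\lambda\epsilon$, which is concave. For $\lambda\le1$, taking $U=Y$ and using Lemma 1 gives $p(\lambda)\le F+2\eta$. On the grid, Lemma 3, (5) and (14) give $p\le F+\theta(\epsilon)+\eta$ and $p(\Lambda)\le F-1+\eta$. Since $J_\lambda(\mathcal C)$ is nondecreasing in $\lambda$, we have $p\le F+\theta(\epsilon)+(1+\epsilon)\eta$ on $[1,\Lambda]$.

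By (7), $J_\lambda-\lambda\epsilon\le F-1$ for $\lambda\ge\Lambda$, whereas its supremum is $G_\epsilon\ge F-\eta$. Since $J_\lambda(\mathcal C)\ge J_\lambda$, some $\lambda<\Lambda$ has $p(\lambda)>F-2\eta>p(\Lambda)$. By concavity, $p$ decreases beyond $\Lambda$. Therefore
$$G_\epsilon(\mathcal C)\le F+\theta(\epsilon)+(2+\epsilon)\eta.$$

In the program defining $G_\epsilon(\mathcal C)$ we may take $\mathcal C$ as the output alphabet. The objective is then linear in $P_{U|XY}$ and bounded by $O(\ln n)$. The leakage is $\sum P(x)P(u)\varphi(P(u|x)/P(u))$, with ratios at most $1/\min_xP_X(x)$. The linearization in Lemma 2 finds a feasible kernel within $\eta$ of the optimum. Since $H(Y|U)\le\mathbb E[-\ln c_U(Y)]$, choosing $(4+\epsilon)\eta\le\delta$ proves the claim. ∎

### D. Optimality of the gap

We first recall two results from complexity theory. Let a graph have edge set $E$, and let $\ell\ge1$. Draw $\mathbf e$ uniformly from $E^\ell$, and form $\mathbf v$ by choosing a uniform endpoint of each of its edges independently. A *label* $\alpha$ of $\mathbf e$ gives, in each coordinate, two different colors from $\{1,2,3\}$ to the endpoints of that edge. There are $6^\ell$ labels. Each has a restriction $\alpha|_{\mathbf v}\in\{1,2,3\}^\ell$, and each restriction comes from $2^\ell$ labels.

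**Lemma 5** ([18], [19]). *There are constants $\gamma_0\in(0,1/6]$ and $\sigma<1$ with the following properties. Call a graph far if every 3-coloring leaves at least a fraction $\gamma_0$ of its edges monochromatic.*

1. *It is NP-hard to distinguish 3-colorable graphs from far graphs.*
2. *In a far graph, any maps $\mathbf e\mapsto\alpha(\mathbf e)$ and $\mathbf v\mapsto\gamma(\mathbf v)$ satisfy $\mathbb P\{\alpha(\mathbf e)|_{\mathbf v}=\gamma(\mathbf v)\}\le\sigma^\ell$.*

Part 1 is due to Petrank [18]. Part 2 is the parallel repetition theorem [19], applied to the game with $\ell=1$, whose value is at most $1-\gamma_0/2$.

**Theorem 4.** *Fix any $\epsilon\ge0$ and $\delta>0$. There are a constant $u_0$ and a polynomial-time map from graphs to rational sources such that:*

1. *for every graph, $B_\epsilon\ge u_0$;*
2. *for a 3-colorable graph, $h_\epsilon\ge g_\epsilon\ge u_0$;*
3. *for a far graph, $h_\epsilon\le u_0-\theta(\epsilon)+\delta$.*

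*Proof.* Choose a test with value greater than $\theta(\epsilon)-\delta/2$. We may assume that $V>0$ and that $\mu,\nu$ have the same support and rational probabilities. Indeed, each of the following steps loses arbitrarily little value when its $\eta$ is small.

- Replace $V$ by $V+\eta$. This raises $N_s$ by at most $\eta$.
- Replace $\mu$ by $(1-\eta)\mu+\eta\nu$. If $\epsilon>0$, this makes the divergence constraint strict.
- Approximate the common marginal and the conditional probabilities by rationals, keeping $\mu=\nu$ if $\epsilon=0$. If those of $\nu$ grow by factors at most $1+\eta$, then thinning and (4) show that $N_s$ grows by a factor at most $(1+\eta)^{1+s}$.

*The source.* Let $k\ge2$ and $\ell$ be constants to be chosen. Put $n=|E|^\ell$ and $u_0=\ell\ln6$. The private letters are
$$x=\big(\mathbf v,\mathbf e_1,\dots,\mathbf e_k,\ T,\ (i_\gamma,V_\gamma)_{\gamma\in\{1,2,3\}^\ell}\big).$$
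Define a reference law $P^0$ as follows. Draw $\mathbf v$ from its marginal, and draw $\mathbf e_1,\dots,\mathbf e_k$ independently from the law of $\mathbf e$ given $\mathbf v$. Independently draw $T$, and then i.i.d. $V_\gamma\sim\nu(\cdot|T)$. Draw each $i_\gamma$ independently and uniformly from $\{1,\dots,k\}$. Put
$$W_\gamma=\frac{\mu(T,V_\gamma)}{\nu(T,V_\gamma)},\qquad\bar W=3^{-\ell}\sum_\gamma W_\gamma .$$

The useful letters are the pairs $y=(\mathbf e,\alpha)$. Say that $y$ *fits* $x$ if, for some $\gamma$, we have $\mathbf e=\mathbf e_{i_\gamma}$ and $\alpha|_{\mathbf v}=\gamma$. This $\gamma$ is unique, and exactly $6^\ell$ letters fit each $x$. Define
$$P_{XY}(x,y)=6^{-\ell}P^0(x)\,W_\gamma\,\mathbf 1\{y\text{ fits }x\}.$$
This matrix is rational and can be written down in polynomial time.

Under $P^0$, each $W_\gamma$ has conditional mean one given $T$, the tuples and the indices, and each $\mathbf e_i$ is uniform. It follows that $P_X=P^0\bar W$, that $Y$ is uniform on $n6^\ell$ letters, and that $(T,V_\gamma)\sim\mu$ for the $\gamma$ determined by $(X,Y)$. Moreover,
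$$0\le\mathbb E\ln\bar W=D(P_X\|P^0)\le\mathbb E^0\bar W^2-1\le3^{-\ell}\max(\mu/\nu).\tag{15}$$

*Part 1.* Take $R=1/n$, and let $Q(\cdot|x)$ be uniform on the letters that fit $x$. Then (2) holds. The left side of (3) is $D(\mu\|\nu)-\mathbb E\ln\bar W\le\epsilon$. Hence $B_\epsilon\ge H(Y)-\ln n=u_0$.

*Part 2.* Fix a proper coloring. For a tuple $\pi\in S_3^\ell$ of color permutations, let $\alpha_\pi(\mathbf e)$ and $\gamma_\pi(\mathbf v)$ be obtained from the coloring by applying $\pi_j$ in coordinate $j$. Given $Y=(\mathbf e,\alpha)$, release the unique $U=\pi$ with $\alpha_\pi(\mathbf e)=\alpha$.

Exactly one letter that fits $x$ is mapped to $\pi$, so
$$P_{XU}(x,\pi)=6^{-\ell}P^0(x)W_{\gamma_\pi(\mathbf v)}.$$
Thus $U$ is uniform and a function of $Y$, which gives $I(Y;U)=u_0$. Also
$$I(X;U)\le D(P_{X|U}\|P^0|P_U)=D(\mu\|\nu)\le\epsilon.$$

*Part 3.* Use the weight $w(x,y)=V_\gamma/\bar W$ when $y$ fits $x$. Fix a distribution $c$ on $\mathcal Y$, and put
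$$\rho_{i,\gamma}=\max_{\alpha:\ \alpha|_{\mathbf v}=\gamma}n\,c(\mathbf e_i,\alpha),\qquad S=\frac1k\sum_{i,\gamma}\rho_{i,\gamma}.$$
Then $\mathbb E^0S\le1$, and
$$n^s\,\mathbb E\max_yw(X,y)c(y)^s=\mathbb E^0\max_\gamma V_\gamma\,\rho_{i_\gamma,\gamma}^s.\tag{16}$$
Fix $\eta>0$ and call $(i,\gamma)$ *heavy* if $\rho_{i,\gamma}\ge\eta$. Let $\mathcal B$ be the event that two heavy pairs share the same $\gamma$. This event depends only on $(\mathbf v,\mathbf e_1,\dots,\mathbf e_k)$.

To bound its probability, give each $\mathbf e$ the list of labels with $nc(\mathbf e,\alpha)\ge\eta$. The mean list size is at most $1/\eta$. So some $\mathbf e_i$ has a list longer than $D$ with probability at most $k/(\eta D)$.

Now label each $\mathbf e$ by a random element of its list. Label each $\mathbf v$ by drawing a fresh $\mathbf e'$ given $\mathbf v$ and restricting a fresh random element of its list. Use arbitrary labels for empty lists. By Lemma 5, for fixed $i\ne j$, the probability that both lists have size at most $D$ and contain labels with equal restrictions is at most $D^2\sigma^\ell$. Hence
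$$P^0(\mathcal B)\le p_0:=\frac{k}{\eta D}+k^2D^2\sigma^\ell.$$

Condition on $(\mathbf v,\mathbf e_1,\dots,\mathbf e_k)$. By Jensen's inequality, the conditional mean of the maximum on the right of (16) is at most $V_{\max}S^s$. By Hölder's inequality, $\mathcal B$ therefore contributes at most $V_{\max}p_0^{1-s}$.

Outside $\mathcal B$, the pairs that are not heavy contribute at most $V_{\max}\eta^s$. The heavy pairs have distinct $\gamma$. So the events $\{i_\gamma=i\}$ are independent with probability $1/k$, and the marks are i.i.d. given $T$. A Poisson RV with mean $1/(k-1)$ is positive with probability at least $1/k$. The heavy pairs thus contribute at most $M_s(\nu,\omega)$, where
$$\omega=\frac1{k-1}\sum_{(i,\gamma)\text{ heavy}}\delta_{\rho_{i,\gamma}},\qquad|\omega|\le\frac{kS}{k-1}.$$
Using (4) and $\mathbb E^0S^s\le1$, and maximizing over $c$, we obtain
$$n^sK_s(w)\le\Big(\frac k{k-1}\Big)^sN_s(\nu)+V_{\max}\big(\eta^s+p_0^{1-s}\big).\tag{17}$$

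Choose $k$ large and $\eta$ small, then $D$ large, and then $\ell$ large. The right side of (17) is then at most $e^{s\delta/4}N_s(\nu)$, and the right side of (15) is at most $s\delta/4$. These choices do not depend on the graph. Since $\mathbb E\ln w=\mathbb E_\mu\ln V-\mathbb E\ln\bar W$, Lemma 3 gives
$$H(Y)-h_\epsilon\ge\frac{\mathbb E\ln w-\ln K_s(w)-\epsilon}{s}\ge\ln n+\operatorname{val}(s,\mu,\nu)-\frac\delta2 .$$
As $H(Y)=\ln n+u_0$, part 3 follows. ∎

**Corollary 1.** *For every $\epsilon\ge0$,*
$$\sup_{P_{XY}}(B_\epsilon-h_\epsilon)=\theta(\epsilon).$$
*For every fixed rational $\epsilon\ge0$ and $\delta>0$, an interval of length $\theta(\epsilon)+\delta$ containing $h_\epsilon$ can be computed in polynomial time. Computing one of length $\theta(\epsilon)-\delta$ is NP-hard.*

*Proof.* The graph $K_4$ is far, so the identity follows from Theorem 1 and parts 1 and 3 of Theorem 4. The algorithm is given by Lemma 2 and Theorem 1. By Theorem 4 with $\delta/2$, the shorter interval would distinguish 3-colorable graphs from far graphs. ∎

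**Remark 2.** The utility of a given kernel can be evaluated efficiently. So unless NP $\subseteq$ BPP, no randomized polynomial-time algorithm outputs feasible kernels within $\theta(\epsilon)-\delta$ of $h_\epsilon$ for all sources. In this sense Theorem 3 is optimal.

### Special case: $\epsilon=0$

At zero leakage, (2) and (3) reduce to $P_{X|Y,R}\le P_X/R$. Then $F_0$ equals the functional information of [7], [8],
$$I_F=-\sum_y\int_0^1p_y(t)\ln p_y(t)\,dt,\qquad p_y(t)=P_X\{x:P(y|x)\ge t\}.$$
Indeed, $R=p_Y(t)$ with $t$ uniform on $(0,P(Y|X))$ is admissible and has cost $I_F$. Conversely, $I_F$ is the average channel simulation divergence of $P_{X|Y}$ from $P_X$. That divergence is convex [8, Proposition 2], and it is at most $\ln(1/r)$ when the density ratio is at most $1/r$.

Thus $B_0$ is the upper bound $U_2^0$ of [1], and Theorem 1 at $\epsilon=0$ is the known one-nat result of [6]–[8]. What we add in this case is its optimality. By Corollary 1, it is NP-hard to locate $h_0$ in an interval of any fixed length below one nat. The same holds for the excess functional information $\psi(X\to Y)=H(Y|X)-h_0$ of [4].

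## IV. Conclusion

For every source, a convex program determines $h_\epsilon$ to within $\theta(\epsilon)\le1$ nat, and for positive leakage a matching mechanism can be designed in randomized polynomial time. At every leakage level, this gap is the smallest that polynomial-time bounds can have unless P = NP. The function $\theta$ is characterized exactly by a variational problem, and its leading behavior is found for small and large leakage. We do not have a closed form for $\theta(\epsilon)$ when $\epsilon>0$, and the degree of the polynomial in Theorem 3 depends on $\epsilon$ and $\delta$.
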